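# An m-th Root Law for Distribution-Aware Entity Collection from Crowds That Cover the Target

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distribution-aware entity collection selects crowd workers so that k collected entities follow a target distribution on n attribute values. We determine how well this can be done in the worst case. We assume that m unknown workers stay available, that every answer is kept, and that some unknown mixture of the workers equals the target. Consider any requirement that k independent draws from the target violate with probability α. We prove that the minimax violation probability lies between $\alpha^{1/m}$ and $(k/\psi_{\min})\alpha^{1/m}$, where $\psi_{\min}>0$ is the smallest target ratio and workers may react to the history. For workers with fixed distributions and requirements on counts, the lower bound holds up to a factor $(k+1)^n$. The selection rule keeps one number per worker and estimates no worker's distribution. For the Kullback-Leibler objective, we obtain the exact minimax error exponent, also when the best mixture is only within a known divergence of the target. We also determine the number of entities needed, up to absolute constants, for failure probabilities below $1/k$ and below an absolute constant.

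**Index Terms**—Crowdsourcing, entity collection, worker selection, minimax analysis, large deviations

## 1 INTRODUCTION

Data collected from a crowd reflect the biases of the people who supply them. Fan, Wei, Zhang, Yang, and Du [1] formulated the task of correcting these biases during collection, which they called distribution-aware crowdsourced entity collection (CrowdDEC). A requester specifies a target distribution Ψ and a size k. She then selects workers adaptively to minimize the Kullback-Leibler (KL) divergence between Ψ and the collected distribution. Their method estimates each worker's distribution and repeatedly solves an NP-hard subset selection problem.

That work evaluates the final collection experimentally. It leaves open how good a collection any method can guarantee. A natural yardstick is an ideal source that returns independent draws from Ψ. If some mixture of the workers equals Ψ, a requester who knows the mixture can imitate this source. We ask how much she loses by not knowing it.

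Two difficulties arise. First, workers cannot be judged one at a time. A worker who reports only northern restaurants and another who reports only southern ones are both badly biased, although together they may be ideal. Second, answers obtained while learning remain in the collection and count against it.

We show that, up to polynomial factors, *an unknown crowd of m workers turns a failure probability α into $\alpha^{1/m}$*. To achieve this, we simulate a bettor who tries to prove that the collection is unrepresentative. The bettor's gain on each answer is charged to the worker who gave it. Workers are then selected with probability inversely proportional to their accounts.

Our contributions are as follows. All of them assume that workers stay available and that every answer is kept.

1. We prove the root law for every requirement on a finite domain, for crowds with a mixture equal to Ψ. The lower bound uses history-dependent workers in general, and fixed workers for requirements on counts (Section 3).
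2. We determine the exact minimax error exponent of CrowdDEC over crowds whose best mixture is within a known divergence ρ ≥ 0 of Ψ. It is the Sanov exponent divided by m (Section 4.2).
3. For ρ = 0 and $\delta\le\min\{1/k,e^{-6}\}$, we show that divergence ε with confidence 1 − δ takes
$$\Theta\!\left(\frac{n+m\log(1/\delta)}{\varepsilon}+\frac{m\log(1/\delta)}{\psi_{\min}}\right)$$
entities, and is achievable with polynomially many arithmetic operations (Section 4.3).
4. We give upper bounds for fixed crowds with unknown ρ, and for bounded-difference losses on general domains when ρ = 0. We do not claim that these are optimal (Section 5).

## 2 OVERVIEW

We define requirements in Section 2.1, the crowd in Section 2.2, and the selection rule in Section 2.3.

### 2.1 Distribution Requirements

Let $\Omega=\{1,\dots,n\}$, with n ≥ 2, be the attribute domain. The target $\Psi=(\psi_1,\dots,\psi_n)$ has $\psi_{\min}=\min_i\psi_i>0$. The collected attribute values are $X=(X_1,\dots,X_k)$, with counts $N_i$ and distribution $\Phi=(\phi_i)$, where $\phi_i=N_i/k$.

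Logarithms are natural. We write $D(q\|p)=\sum_i q_i\log(q_i/p_i)$, and $D(q\|\mathcal C)=\min_{p\in\mathcal C}D(q\|p)$ for a closed set $\mathcal C$. The mean of a function b under p is $p(b)$.

**Definition 1 (Requirement).** A requirement is given by a set $A\subseteq\Omega^k$ of unacceptable outcomes. Its *ideal failure probability* is $\alpha=\Psi^k(A)$. It is *count-based* if membership in A depends only on Φ.

CrowdDEC corresponds to $A=\{D(\Psi\|\Phi)>\varepsilon\}$.

A possible value q of Φ is called a *type*, and $T_q$ is the set of sequences of that type. We use two standard facts [2, Section 11.1]. There are $\binom{k+n-1}{n-1}\le(k+1)^{n-1}$ types, and $q^k(T_q)\ge(k+1)^{-n}$.

### 2.2 Crowd Model

At step t, a *policy* draws a worker $J_t\in\{1,\dots,m\}$ from a distribution that depends on the history $(J_s,X_s)_{s<t}$. Worker j, if asked, draws $X_t$ from a distribution $p_{j,t}$ unknown to the policy.

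The crowd is *fixed* if $p_{j,t}=p_j$ for all t. More generally, it is *reactive* if $p_{j,t}$ may depend on t and on the history.

**Definition 2 (Covering).** A crowd *covers* a set $\mathcal C$ of distributions if there is a constant probability vector λ such that $\sum_j\lambda_jp_{j,t}\in\mathcal C$ at every step and after every history. It covers Ψ if it covers $\{\Psi\}$.

The policy does not know λ. Workers with $\lambda_j=0$ are unrestricted and may be adversarial.

Fixed crowds are the sampling model of [1], conditioned on a worker giving an answer. The requester blocks everyone except the chosen worker and waits for that answer. As in that sampling model, duplicates are not represented. Our lower bounds also apply to the selection of subsets, because a subset can be served one worker at a time.

### 2.3 An Account-Based Worker Selection Framework

**Definition 3 (Fair Bettor).** Before step t, a bettor chooses a function $b_t:\Omega\to[0,\infty)$ from the history. Its *wealth* is $W_t=\prod_{s\le t}b_s(X_s)$. It is *$\mathcal C$-fair* if $p(b_t)\le1$ for all $p\in\mathcal C$ and all t.

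If $\Psi\in\mathcal C$, fairness implies $b_t\le1/\psi_{\min}$. The requester simulates a bettor and runs Algorithm 1.

> **Algorithm 1.** InverseAccount
>
> **Input:** a bettor and a number k
>
> 1. Set $a_j\leftarrow1$ for every worker j.
> 2. For $t=1,\dots,k$:
>    - Obtain $b_t$ from the bettor.
>    - Set $c_t\leftarrow(\sum_j1/a_j)^{-1}$, and draw $J_t=j$ with probability $c_t/a_j$.
>    - Collect $X_t$ from worker $J_t$.
>    - Set $a_{J_t}\leftarrow a_{J_t}\,b_t(X_t)$.

If some account is zero, we set $c_t=0$ and ask a worker whose account is zero. In all cases, the probability of selecting j, multiplied by $a_j$, equals $c_t$.

**Example 1.** Let Ψ be uniform on {South, North} and let m = 3. Take $b_t(i)$ to be the add-one estimate of the collected share of i, divided by $\psi_i$. Suppose workers 1, 2, 3 answer South, South, North in turn. Their accounts become 1, 4/3 and 1/2. The next worker is drawn with probabilities 4/15, 3/15 and 8/15.

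## 3 THE ROOT LAW

This section proves our main result. Section 3.1 gives the upper bound, Section 3.2 gives the lower bounds, and Section 3.3 examines the polynomial factor.

**Theorem 1.** *Let $A\subseteq\Omega^k$ and $\alpha=\Psi^k(A)$.*

*(a) Some policy has $\Pr[X\in A]\le(k/\psi_{\min})\,\alpha^{1/m}$ on every reactive crowd that covers Ψ.*

*(b) Every policy has $\Pr[X\in A]\ge\alpha^{1/m}$ on some reactive crowd that covers Ψ.*

*(c) If A is count-based, every policy has $\Pr[X\in A]\ge(k+1)^{-n}\alpha^{1/m}$ on some fixed crowd that covers Ψ.*

A requester who knows the crowd has worst-case failure probability exactly α. She attains it by drawing workers from λ, and she cannot improve on it when every worker has distribution Ψ. The root is therefore the price of not knowing the workers.

### 3.1 Analysis of the Framework

**Lemma 1.** *Suppose that a reactive crowd covers $\mathcal C$, the bettor is $\mathcal C$-fair, and all bets are at most B ≥ 1. Then Algorithm 1 satisfies, for every y > 0,*
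$$\Pr\Big[\max_{t\le k}W_t\ge y\Big]\le Bk\,y^{-1/m}.$$
*This holds on any measurable domain.*

**Proof.** Let $a_j(t)$ be the account after step t. Write $\mathbb E_t$ for expectation given the history before step t. The selection probability of j times $a_j(t-1)$ is $c_t$, so
$$\mathbb E_t[a_j(t)]=a_j(t-1)+c_t\big(p_{j,t}(b_t)-1\big).\tag{1}$$
The coefficient $c_t$ is the same for all workers. We can therefore average (1) with the unknown weights λ. Define
$$M_t=\sum_j\lambda_ja_j(t),\qquad \bar a_t=\frac1m\sum_ja_j(t).$$
Covering and fairness give $\sum_j\lambda_jp_{j,t}(b_t)\le1$. Hence
$$\mathbb E_t[M_t]\le M_{t-1}.\tag{2}$$
Next, $c_t\le\min_ja_j(t-1)\le M_{t-1}$. Averaging (1) uniformly gives
$$\mathbb E_t[\bar a_t]\le\bar a_{t-1}+(B-1)M_{t-1}.\tag{3}$$
By (2) and (3), the process
$$Z_t=\bar a_t+(B-1)(k-t)M_t,\qquad 0\le t\le k,$$
is a nonnegative supermartingale, with $Z_0=1+(B-1)k\le Bk$.

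Each bet is charged to exactly one account, so $W_t=\prod_ja_j(t)$. The AM–GM inequality gives $W_t^{1/m}\le\bar a_t\le Z_t$. Ville's inequality [3] states that $\Pr[\max_tZ_t\ge z]\le Z_0/z$ for a nonnegative supermartingale. Take $z=y^{1/m}$. ∎

Every nonnegative statistic defines a bettor. Let $T:\Omega^k\to[0,\infty)$ have mean in (0, 1] under $\Psi^k$. Let $h(x_1,\dots,x_t)$ be its conditional mean under $\Psi^k$ given a prefix. Set
$$b_t(i)=\frac{h(X_1,\dots,X_{t-1},i)}{h(X_1,\dots,X_{t-1})},$$
with $b_t\equiv1$ if the denominator is zero. Then $\Psi(b_t)=1$ and $W_k=T(X)/h(\varnothing)\ge T(X)$. By Lemma 1, the resulting policy satisfies
$$\Pr[T(X)\ge y]\le(k/\psi_{\min})\,y^{-1/m}\tag{4}$$
on every crowd that covers Ψ.

**Proof of Theorem 1(a).** If α = 0, then A is empty. Otherwise apply (4) with $T=\mathbf 1_A/\alpha$ and $y=1/\alpha$. ∎

For an arbitrary A, computing h may take exponential time. Section 4 gives efficient bettors for CrowdDEC.

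### 3.2 Hardness of Worker Selection

We hide one good worker among m − 1 decoys. Let p be a distribution on Ω, let $P=p^k$, and let Q be any distribution on $\Omega^k$.

In *crowd j*, worker j draws independently from p. Every other worker draws $X_t$ from $Q(\cdot\mid X_1,\dots,X_{t-1})$. After a prefix of Q-probability zero, any version of this conditional law may be used. If $Q=q^k$, we always use q, so the crowd is fixed. Each of these m crowds covers $\{p\}$.

**Lemma 2.** *For every policy and every $A\subseteq\Omega^k$,*
$$\max_j\Pr\nolimits_j[X\in A]\ \ge\ \mathbb E_Q\Big[\mathbf 1_A\,(P/Q)^{1/m}\Big].$$

**Proof.** Let $\Pr_0$ refer to a crowd made entirely of decoys. Under $\Pr_0$, the sequence X has law Q, whatever the policy.

Take a transcript $\tau=(J_t,X_t)_{t\le k}$ with $\Pr_0(\tau)>0$. The policy's selection probabilities are the same functions of the history in all crowds. Thus $\Pr_j(\tau)=\Pr_0(\tau)L_j(\tau)$, where
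$$L_j=\prod_{t:J_t=j}\frac{p(X_t)}{Q(X_t\mid X_1,\dots,X_{t-1})}.$$
Since $\prod_jL_j=P(X)/Q(X)$, the AM–GM inequality gives
$$\frac1m\sum_j\Pr\nolimits_j(\tau)\ge\Pr\nolimits_0(\tau)\,\big(P(X)/Q(X)\big)^{1/m}.$$
Sum over these transcripts with X ∈ A. ∎

**Proof of Theorem 1(b) and (c).** Assume α > 0 and take p = Ψ.

For (b), let $Q=P(\cdot\mid A)$. Then P/Q = α on A, and Lemma 2 gives $\alpha^{1/m}$.

For (c), some type class $T_q\subseteq A$ has $P(T_q)\ge\alpha(k+1)^{-n}$. Take $Q=q^k$. Both P and Q are constant on $T_q$, so Lemma 2 gives at least
$$Q(T_q)^{1-1/m}P(T_q)^{1/m}\ge(k+1)^{-n}\alpha^{1/m}.\qquad∎$$

### 3.3 Necessity of a Polynomial Factor

The factor k in Lemma 1 cannot be replaced by a constant, under any policy. The reason is that λ may have many scales, and the worker at each scale must be found separately.

**Theorem 2.** *Let m ≥ 400, let L be an integer with 1 ≤ L ≤ m/2, and let $k=m(2^{L+2}-4)$. There are a target Ψ and a $\{\Psi\}$-fair bettor, with bets at most 5/4, such that every policy has*
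$$\Pr\Big[W_k^{1/m}\ge\big(k/(4m)\big)^{1/250}\Big]\ge3/4$$
*on some reactive crowd that covers Ψ.*

**Proof.** Put $s_r=2^{-r-1}$. The domain has two values $r^+,r^-$ of target mass $s_r$ each, for $r=1,\dots,L$, and one more value of mass $2^{-L}$. Time is divided into phases, and phase r has $m/s_r$ steps.

Choose distinct workers $j_0,\dots,j_{L+1}$ uniformly at random. Give them weights $1/2,s_1,\dots,s_L,s_L$. In phase r:

- worker $j_r$ answers $r^-$;
- workers $j_0,\dots,j_{r-1}$ draw from Ψ conditioned to avoid $r^+$ and $r^-$;
- all other workers answer $r^+$.

These groups have weights $s_r$, $1-2s_r$ and $s_r$. Hence the crowd covers Ψ.

In phase r, the bettor bets 1/2 on $r^-$, 5/4 on $r^+$, and $1+s_r/4$ elsewhere. After the first $r^-$, it bets 1 for the rest of the phase. The nontrivial bet has mean $1-s_r/4+(1-2s_r)s_r/4\le1$ under Ψ, so the bettor is fair.

Let $u=\lfloor m/16\rfloor$. Call phase r *easy* if $r^-$ appears in it after fewer than u occurrences of $r^+$. Given $j_0,\dots,j_{r-1}$ and the earlier phases, $j_r$ is uniform among the remaining m − r ≥ m/2 workers. Every request to one of these workers returns $r^+$ until $j_r$ is asked. The phase is therefore easy with probability at most u/(m − r) ≤ 1/8. By Markov's inequality, at most L/2 phases are easy with probability at least 3/4.

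Every phase multiplies the wealth by at least 1/2. A phase that is not easy multiplies it by at least $\frac12(5/4)^u$. This is immediate if $r^-$ occurs, and otherwise the factor is at least $(1+s_r/4)^{m/s_r}\ge(5/4)^m$. With probability at least 3/4, then,
$$W_k\ge2^{-L}(5/4)^{uL/2}\ge e^{mL/250},$$
where we used m ≥ 400. Finally, $e^L\ge k/(4m)$, and some choice of the hidden workers attains at least the average probability. ∎

## 4 OPTIMIZED COLLECTION IN KL DIVERGENCE

We now return to the objective of [1]. We construct an explicit bettor in Section 4.1, derive the optimal exponent in Section 4.2, and count the entities needed in Section 4.3.

### 4.1 An Empirical Bettor

Let $\mathcal C$ be a closed convex set of distributions containing Ψ, and let $N_i(t)$ be the counts after t steps. The *empirical bettor* uses
$$q_t(i)=\frac{N_i(t-1)+1}{t-1+n},\qquad r_t=\arg\min_{p\in\mathcal C}D(q_t\|p),\qquad b_t=\frac{q_t}{r_t}.$$
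It combines Laplace's estimator with the reverse information projection, a standard construction in testing by betting [4].

Each step solves one convex program. For $\mathcal C=\{\Psi\}$, this is the bettor of Example 1. Algorithm 1 then takes O(1 + log m) operations per entity, if the numbers $1/a_j$ are stored in a tree of partial sums.

**Lemma 3.** *The empirical bettor is $\mathcal C$-fair. For every k and every sequence,*
$$W_k\ge(k+1)^{-(n-1)}e^{kD(\Phi\|\mathcal C)}.$$

**Proof.** The distribution $r_t$ maximizes $\sum_iq_t(i)\log p_i$ over $\mathcal C$. It has full support because Ψ gives a finite value. The derivative toward any $p\in\mathcal C$ is nonpositive, so $\sum_iq_t(i)(p_i-r_t(i))/r_t(i)\le0$. This says $p(b_t)\le1$.

For the numerator of the wealth,
$$\prod_tq_t(X_t)=\binom{k+n-1}{n-1}^{-1}\frac{\prod_iN_i!}{k!}\ge(k+1)^{-(n-1)}\prod_i\phi_i^{N_i},$$
because a multinomial probability is at most one.

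For the denominator, put $g_t(p)=\sum_i(N_i(t)+1)\log p_i$, and take all maxima over $\mathcal C$. Since $r_t$ maximizes $g_{t-1}$,
$$\max g_t\ge g_t(r_t)=\max g_{t-1}+\log r_t(X_t).$$
Summing gives
$$\sum_t\log r_t(X_t)\le\max g_k-\max g_0\le\max_{p\in\mathcal C}\sum_iN_i\log p_i.$$
Combining the two bounds proves the claim. ∎

### 4.2 The Optimal Error Exponent

**Theorem 3.** *Let $\mathcal C\ni\Psi$ be closed and convex. For a nonempty set F of types, let $E=\min_{q\in F}D(q\|\mathcal C)$.*

*(a) On every reactive crowd that covers $\mathcal C$, Algorithm 1 with the empirical bettor satisfies*
$$\Pr[\Phi\in F]\le\frac{k}{\psi_{\min}}(k+1)^{(n-1)/m}\,e^{-kE/m}.$$

*(b) Every policy has $\Pr[\Phi\in F]\ge(k+1)^{-n}e^{-kE/m}$ on some fixed crowd that covers $\mathcal C$.*

The policy in (a) depends on neither F nor k. The policies in (b) may depend on both.

**Proof.** If Φ ∈ F, Lemma 3 gives $W_k\ge(k+1)^{-(n-1)}e^{kE}$. Lemma 1 with $B=1/\psi_{\min}$ proves (a).

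For (b), choose q ∈ F and $p\in\mathcal C$ with $D(q\|p)=E$. On $T_q$, the ratio $p^k/q^k$ equals $e^{-kE}$. Lemma 2 gives the lower bound $q^k(T_q)e^{-kE/m}$. ∎

For a fixed crowd, the divergence of its best mixture is
$$D^*=\min_\lambda D\Big(\Psi\,\Big\|\,\sum_j\lambda_jp_j\Big).$$

**Corollary 1.** *Fix Ψ, m and 0 ≤ ρ < ε. Let $V_k$ be the minimax value of $\Pr[D(\Psi\|\Phi)>\varepsilon]$ over fixed crowds with $D^*\le\rho$. Then*
$$\lim_{k\to\infty}-\frac1k\log V_k=\frac1m\inf\big\{D(q\|p):\ D(\Psi\|q)>\varepsilon,\ D(\Psi\|p)\le\rho\big\}.$$
*One policy, given Ψ and ρ, attains this exponent for every ε > ρ.*

**Proof.** Apply Theorem 3 with $\mathcal C=\{p:D(\Psi\|p)\le\rho\}$. This set is compact and convex, and its coordinates are bounded away from zero. Hence $D(\cdot\|\mathcal C)$ is continuous on the simplex.

The set $\{q:D(\Psi\|q)>\varepsilon\}$ is nonempty and relatively open. Every distribution is within 1/k of a type in each coordinate. The minimum over types in this set therefore converges to the stated infimum. ∎

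### 4.3 The Number of Entities Needed

**Theorem 4.** *Let ε > 0 and 0 < δ < 1.*

*(a) Put $\Lambda=m\log\frac{k}{\delta\psi_{\min}}$, and suppose that*
$$k\ge\max\Big\{\frac{4\Lambda+3n}{\varepsilon},\ \frac{16\Lambda}{\psi_{\min}}\Big\}.$$
*Then a policy using poly(m, n, k) real operations has $\Pr[D(\Psi\|\Phi)>\varepsilon]\le\delta$ on every reactive crowd that covers Ψ.*

*(b) There is an absolute constant c > 0 with the following property. If $\delta\le e^{-6}$ and some policy has this guarantee on every fixed crowd that covers Ψ, then k ≥ cK, where*
$$K=\frac{n+m\log(1/\delta)}{\varepsilon}+\frac{m\log(1/\delta)}{\psi_{\min}}.$$

Suppose $\delta\le\min\{1/k,e^{-6}\}$ and k ≥ 48K. Then $k\ge1/\psi_{\min}$, so Λ ≤ 3m log(1/δ) and (a) applies. Thus the bounds match in this range.

The coefficient of 1/ε is additive in m and n. By comparison, estimating all the workers' distributions to divergence ε takes order mn/ε answers in the worst case.

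**Proof of (a).** Use the statistic
$$T=2^{-n}e^{kD(\Phi\|\Psi)/2}+\frac1{2n}\sum_ie^{k\psi_i/8}\,\mathbf 1\{N_i\le k\psi_i/2\}.$$
Agrawal [5, Theorem I.3] proved that, under $\Psi^k$,
$$\mathbb E\,e^{skD(\Phi\|\Psi)}\le(1-s)^{-(n-1)}\qquad(0\le s<1).$$
So the first term of T has mean at most 1/2. The second does too, by the Chernoff bound $\Pr[N_i\le k\psi_i/2]\le e^{-k\psi_i/8}$. By (4), the associated policy has $T<e^\Lambda$ with probability at least 1 − δ.

Suppose this event holds. Then $kD(\Phi\|\Psi)\le2\Lambda+2n\log2$. The hypothesis gives k ≥ 2, so $e^\Lambda\ge2n$ and $e^{k\psi_i/8}/(2n)\ge e^{2\Lambda}/(2n)\ge e^\Lambda$. Hence no indicator in T is active, and $v_i=\phi_i/\psi_i>1/2$ for every i.

Now write
$$D(\Psi\|\Phi)=\sum_i\psi_i(v_i-1-\log v_i),\qquad D(\Phi\|\Psi)=\sum_i\psi_i(v_i\log v_i-v_i+1).$$
Both functions of v vanish at 1 together with their first derivatives. Their second derivatives are $1/v^2$ and $1/v$, and $1/v^2\le2/v$ for v ≥ 1/2. Therefore
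$$D(\Psi\|\Phi)\le2D(\Phi\|\Psi)\le(4\Lambda+3n)/k\le\varepsilon.$$

It remains to compute the bets. The statistic T is a sum of n + 1 products of the form $\prod_if_i(N_i)$. Given the counts after t steps, the conditional mean of such a product is (k − t)! times the coefficient of $z^{k-t}$ in
$$\prod_i\sum_{s=0}^{k-t}f_i(N_i(t)+s)\frac{(\psi_iz)^s}{s!}.$$
Polynomial multiplication finds this coefficient. ∎

**Proof of (b).** Write $\psi=\psi_{\min}\le1/2$, attained at value 1. We use the inequality $D(\Psi\|\Phi)\ge\sum_i(\sqrt{\psi_i}-\sqrt{\phi_i})^2$.

*Step 1: A missing value.* If $N_1=0$, the divergence is infinite. Apply Lemma 2 with p = Ψ and decoys that draw from Ψ conditioned to avoid 1. It gives $\delta\ge(1-\psi)^{k/m}\ge4^{-k\psi/m}$, so
$$k\ge\frac{m\log(1/\delta)}{\psi\log4}.\tag{5}$$
In particular, kψ ≥ 1.

*Step 2: Sampling noise.* Let every worker have distribution Ψ. At least n/2 values have $\psi_i\le1/2$. For such a value, $N_i$ is binomial with mean μ ≥ 1 and variance $\sigma^2\ge\mu/2$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$.

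By the Paley–Zygmund inequality, $|N_i-\mu|\ge\sigma/2\ge\sqrt{\mu/8}$ with probability at least 9/80 > 1/9. This deviation implies $(\sqrt{N_i}-\sqrt\mu)^2\ge1/40$.

The fraction of these values that deviate has mean at least 1/9. It is therefore at least 1/18 with probability at least 1/18 > δ. On that event, $D(\Psi\|\Phi)\ge n/(1440k)$. Thus
$$k\ge\frac{n}{1440\,\varepsilon}.\tag{6}$$

*Step 3: Slightly biased decoys.* If ε ≥ ψ/2880, then (5) already gives $k=\Omega(m\log(1/\delta)/\varepsilon)$.

Otherwise put $\theta=\sqrt{2880\varepsilon/\psi}<1$. Let q have $q_1=(1-\theta)\psi$, with its other coordinates proportional to those of Ψ. Bounding KL divergence by χ² divergence gives
$$D(q\|\Psi)\le\frac{\theta^2\psi}{1-\psi}\le5760\,\varepsilon.$$

Let $Q=q^k$, $P=\Psi^k$ and $A=\{N_1<k\psi(1-\theta/2)\}$. On A, we have $D(\Psi\|\Phi)\ge\psi\theta^2/16>\varepsilon$. By (6), $k\psi\theta^2\ge4$, so Cantelli's inequality gives Q(A) ≥ 1/2.

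Put $\ell=\log(Q/P)$. The log-sum inequality gives $\mathbb E_Q[\ell\,\mathbf 1_{A^c}]\ge Q(A^c)\log Q(A^c)\ge-1$. Hence $\mathbb E_Q[\ell\,\mathbf 1_A]\le5760k\varepsilon+1$. Lemma 2 and Jensen's inequality conditional on A yield
$$\delta\ge\mathbb E_Q[\mathbf 1_Ae^{-\ell/m}]\ge\tfrac12\exp\big(-2(5760k\varepsilon+1)/m\big).$$
Since log(1/δ) ≥ 6, we obtain $k\ge m\log(1/\delta)/(23040\,\varepsilon)$. Together with (5) and (6), this proves (b). ∎

## 5 EXTENSIONS

### 5.1 Crowds of Unknown Quality

Corollary 1 needs a bound on $D^*$. Without one, the requester can raise her tolerance whenever the bettor becomes rich.

**Theorem 5.** *Let η > 0 and 0 < δ < 1. Let Λ be as in Theorem 4, and put*
$$\Gamma=\Lambda+\log(1/\psi_{\min})+(n-1)\log(k+1).$$
*One policy has the following guarantee on every fixed crowd with $D^*<\infty$. With probability at least 1 − δ, there is a distribution p such that*
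$$D(\Psi\|p)\le D^*+\frac{\Gamma}{\eta k},\qquad D(\Phi\|p)\le\eta D^*+\frac{2\Gamma}{k}.$$

**Proof.** Put Δ = Γ/(ηk) and $\mathcal C_r=\{p:D(\Psi\|p)\le(r-1)\Delta\}$. In stage r = 1, 2, …, run Algorithm 1 with fresh accounts and a fresh empirical bettor for $\mathcal C_r$. Move to the next stage when the wealth reaches $e^\Lambda$. Stop after k entities in total.

The crowd covers $\mathcal C_R$ for $R=\lceil D^*/\Delta\rceil+1$. By Lemma 1, applied conditionally on the start of stage R, that stage reaches the threshold with probability at most δ. So with probability at least 1 − δ, there are at most R stages.

Suppose stage r collects $t_r$ entities with distribution $\Phi_r$. Its final wealth is at most $e^\Lambda/\psi_{\min}$. By Lemma 3, some $p^{(r)}\in\mathcal C_r$ has $t_rD(\Phi_r\|p^{(r)})\le\Gamma$.

Take $p=\sum_r(t_r/k)p^{(r)}$. It lies in $\mathcal C_R$, which gives the first inequality. Joint convexity of the divergence gives $D(\Phi\|p)\le R\Gamma/k$. Since $R\le D^*/\Delta+2$, the second inequality follows. ∎

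Fix the crowd, take $\eta=k^{-1/2}$ and δ = 1/k, and let k grow. The coordinates of p stay bounded away from zero, and Pinsker's inequality gives $\|\Phi-p\|_1\to0$. Thus $D(\Psi\|\Phi)\le D^*+o(1)$ with probability at least 1 − 1/k.

### 5.2 General Domains

Lemma 1 also handles locations and records with many attributes.

**Theorem 6.** *Let Ψ be a distribution on any measurable domain. Let G be a measurable loss on k entities that changes by at most β > 0 when one entity is replaced. Let $\bar G$ be its mean under $\Psi^k$. For each 0 < δ < 1, some policy ensures, on every reactive crowd that covers Ψ, that with probability at least 1 − δ,*
$$G(X)\le\bar G+\beta\sqrt{\tfrac12\,km\log(e^4k/\delta)}.$$

**Proof.** Put $\Lambda'=m\log(e^4k/\delta)$. If Λ′ ≥ 2k, the claim holds because G has range at most kβ. Otherwise choose θ with $\theta\beta=\sqrt{8\Lambda'/k}<4$.

As in McDiarmid's argument [6], let $d_t(x)$ be the increment of the Doob martingale of G under $\Psi^k$ when the current prefix is extended by x. It has Ψ-mean zero and range at most β. By Hoeffding's lemma, the bets $b_t=\exp(\theta d_t-\theta^2\beta^2/8)$ are $\{\Psi\}$-fair. They are also at most $e^4$.

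By Lemma 1, with probability at least 1 − δ,
$$\log W_k=\theta\,(G(X)-\bar G)-k\theta^2\beta^2/8<\Lambda'.$$
Substituting θ gives the claim. ∎

**Example 2.** Suppose entities have d binary attributes, and G is the largest error among their d marginal frequencies. Then β = 1/k and $\bar G\le\sqrt{\log(2d)/(2k)}$. A covering crowd achieves error $O\big(\sqrt{(\log d+m\log(k/\delta))/k}\big)$, although each worker's distribution has $2^d-1$ parameters.

## 6 RELATED WORK

The closest work is that of Fan et al. [1], from which we take the objective and the sampling model. Nargesian et al. [7] study the cost of filling group quotas when surplus samples can be removed. Niss et al. [8] test whether a target lies in the convex hull of unknown sources. Their feasibility condition corresponds to our covering condition, but they output a decision rather than a collection. None of these works determines the minimax failure probability of a collection in which all answers are kept.

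Steering an empirical average goes back to Blackwell [9]. Shimkin [10] studied large deviations of controlled sampling with known distributions. For unknown distributions, Agrawal and Devanur [11] and Berthet and Perchet [12] give regret bounds for convex objectives using confidence estimates. Additive dependence on the number of sources appears in multi-distribution learning [13], where a learner is paired with a bandit algorithm. Such pairings, with high-probability bandit bounds [14], can give errors of order $\sqrt{m/k}$, up to logarithms, for losses like that of Example 2. We do not claim that order as new. To our knowledge, the exact exponent, the transfer of arbitrary requirements, and the matching bounds for the unbounded loss $D(\Psi\|\Phi)$ are new.

Algorithm 1 is related to log-barrier bandit algorithms [15], [16], and to their product form due to Zimmert and Marinov [17]. Our update adds an importance-weighted loss to a reciprocal weight, as log-barrier mirror descent does. That method then shifts all reciprocals to normalize the weights. We normalize by scaling instead. This preserves both the supermartingale (2) and the identity $W_t=\prod_ja_j(t)$, which together give the exponent 1/m.

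Representing an unlikely event by a bettor is due to Ville [3]. Choosing actions to defeat a given bettor is the idea of defensive forecasting [18]. There one chooses forecasts for given data, whereas here the forecast is fixed and one chooses the source. Lemma 2 is a change-of-measure argument in the tradition of Lai and Robbins [19].

## 7 CONCLUSION

For crowds that cover the target, not knowing the m workers takes the m-th root of the failure probability, up to the polynomial factors in Theorem 1. A rule with one account per worker attains this bound. The same rule gives the exact minimax exponent of CrowdDEC at any known tolerance, and the optimal number of entities at high confidence when the tolerance is zero.

Three questions remain open. At constant confidence, the bounds of Theorem 4 differ by a logarithmic factor. We do not know whether the exponent of Corollary 1 can be attained without knowing ρ. Finally, the analysis does not cover workers who leave, or the removal of duplicate entities.
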